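# The Non-negative Lipschitz Spectrum of a Smooth Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-negative Lipschitz spectrum (NL-spectrum) expresses a pdf exactly as an infinite mixture of product densities. It yields dimension-independent estimation rates when the weight beyond the first $k$ components is $O(k^{-\alpha})$ and the Lipschitz constants are $O(k^\beta)$. However, it has not been clear which exponents ordinary densities possess. This work determines them for smooth densities in every dimension $d\ge6$, up to endpoints. Every smooth pdf supported in the unit cube has such a spectrum when $\alpha<\min\{5/(d-1),5\beta/3\}$. One explicit pdf, a quartic polynomial times a product of bump functions, has none when the inequality is reversed. The same pdf shows that a rotation can remove the restriction on $\alpha$ entirely and, for $d\ge7$, that every truncated NL-spectrum can be polynomially worse than the best finite multiview model.

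## 1 Introduction

One way to avoid the curse of dimensionality in nonparametric density estimation is to assume a *multiview model*, that is, a finite mixture of product densities. With Lipschitz marginals, such a probability density function (pdf) can be estimated at rate $\tilde O(n^{-1/3})$ in any dimension (Vandermeulen and Ledent, 2021). Vandermeulen (2023) extended this theory by showing that every almost everywhere continuous pdf is an infinite multiview model,

$$p(x_1,\dots,x_d)=\sum_{i=1}^\infty w_i\prod_{j=1}^d p_{i,j}(x_j),\tag{1}$$

where $w_i\ge0$ and the $p_{i,j}$ are $L_i$-Lipschitz pdfs. The pair $(w,L)$ is called an NL-spectrum of $p$. If $\sum_{i>k}w_i=O(k^{-\alpha})$ and $L_k=O(k^\beta)$, then a low-rank histogram converges at rate $\tilde O(n^{-\alpha/(3\alpha+\beta+1)})$.

The existence theorem gives no information about $\alpha$ or $\beta$. For the spectrum of an integral operator, on which the definition is modeled, the corresponding question has a classical answer: a smooth kernel has singular values that decay faster than any power. This work asks *what smoothness implies about the NL-spectrum*.

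For $d\ge6$, the optimal exponents for infinitely differentiable pdfs turn out to be

$$\alpha=\frac5{d-1},\qquad \beta=\frac3{d-1}.$$

If signs were allowed in (1), five derivatives would already give this value of $\alpha$, and each further derivative would improve it. With non-negative terms it cannot be improved even for a polynomial times a product bump function.

The obstruction is a curved zero set. At scale $h$, the optimal construction covers the zero set with about $h^{1-d}$ cubes of side $h$. On these cubes it places terms of height $h^4$ that oscillate at frequency $h^{-2}$. The terms have total weight $h^5$, and their marginals have Lipschitz constants $h^{-3}$. A Fourier argument shows that no other construction does better.

### 1.1 Related Work

The closest work is Vandermeulen (2023). Chhor et al. (2024) obtain nearly minimax rates for bivariate low-rank densities, and Tang et al. (2026) study discrete multiview distributions. These works take the rank or the spectrum as a hypothesis.

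Exact mixtures of products also arise in the theory of exact common information (Kumar et al., 2014). Li and El Gamal (2017) use a dyadic decomposition to bound the Shannon entropy of $w$ for log-concave pdfs, and they observe power-law weights numerically. Yu and Tan (2020) consider the least possible Rényi entropy of $w$. The optimal decay of $w$ for smooth pdfs does not seem to have been studied, with or without control of $L$.

Squared polynomials are known to separate rank from non-negative rank as the number of variables grows (Fiorini et al., 2015; Loconte et al., 2024). Here both the dimension and the pdf are fixed.

Several ideas in the proofs come from elsewhere. The scale function and the induction on variables in Lemma 13 are adapted from Fefferman and Phong (1978). Expanding a square in periodic functions of geometrically increasing frequency is related to the folding constructions of Ben-Tal and Nemirovski (2001), Hrubeš (2012) and Yarotsky (2017). The lower bound uses $L^2$ decay of multilinear oscillatory integrals. In even dimensions its exponent agrees with that of Gressman and Urheim (2019), and in odd dimensions it is derived from the geometric Brascamp–Lieb inequality.

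## 2 Results

The results are stated here and proved in Section 3. Notation is collected in Appendix A and cited results in Appendix B.

The set of pdfs on $\mathbb R^d$ supported in $[0,1]^d$ is $\mathcal D_d$. *Smooth* means infinitely differentiable on the whole space, and $|A|$ is the Lebesgue measure of $A$. In any dimension $n$, let $\omega(y)=\prod_j\exp(-1/(1-y_j^2))$ on $(-1,1)^n$ and $\omega=0$ elsewhere. Every positive power of $\omega$ is smooth. Finally, let

$$\gamma_d=\frac{d-1}{d+4}.$$

### 2.1 The Spectrum of a Smooth Density

**Definition 1** Let $\alpha,\beta>0$. An NL-spectrum has *type* $(\alpha,\beta)$ if $\sum_{i>k}w_i=O(k^{-\alpha})$ and $L_k=O(k^\beta)$. It is *smooth* if all marginals in (1) are smooth.

**Theorem 2** *Let $d\ge2$ and $0<\alpha<\min\{5/(d-1),\,5\beta/3\}$. Every smooth $p\in\mathcal D_d$ has a smooth NL-spectrum of type $(\alpha,\beta)$.*

No assumption is made on the zeros of $p$. For the converse, let $d\ge6$, write $z=x-(\frac12,\dots,\frac12)$, and put $P(y)=\sum_{j\in\mathbb Z/5}y_j(y_{j+1}-y_{j+2})$. Define

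$$F=\sum_{j=1}^dz_j+\begin{cases}z_3z_4+z_5z_6+\dots+z_{d-1}z_d,&d\text{ even},\\ P(z_3,\dots,z_7)+z_8z_9+\dots+z_{d-1}z_d,&d\text{ odd},\end{cases}$$

and let $p_*=C_d\,\omega(10dz)F^2$, where $C_d$ normalizes the integral. This is a smooth element of $\mathcal D_d$. It is also a signed sum of only $O(d^2)$ separable functions.

**Theorem 3** *Let $d\ge6$, and let (1) be any expansion of $p_*$ with $w_i\ge0$ and measurable pdfs $p_{i,j}$. Then*

$$\sum_iw_i^\gamma=\infty\quad\text{for all }0<\gamma<\gamma_d.$$

*If the $p_{i,j}$ are $L_i$-Lipschitz, then also*

$$\sum_iw_iL_i^\theta=\infty\quad\text{for all }\theta>5/3.$$

*Consequently, $p_*$ has no NL-spectrum of type $(\alpha,\beta)$ with $\alpha>\min\{5/(d-1),\,5\beta/3\}$.*

For $d\ge6$, these theorems determine the types shared by all smooth pdfs, apart from the boundary of the region. They also identify $\gamma_d$ as the critical order for finiteness of the least Rényi entropy of $w$. The boundary, and the optimal $\alpha$ for $2\le d\le5$, are not determined here.

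The NL-spectrum also departs from the spectrum of an operator in other ways. First, the slow decay for $p_*$ depends entirely on the choice of axes.

**Proposition 4** *Some rotation of $p_*$ about the center of the cube lies in $\mathcal D_d$ and has an NL-spectrum of type $(\alpha,\beta)$ for every $0<\alpha<\beta$.*

Second, the Eckart–Young theorem fails even at the level of rates.

**Proposition 5** *For every $\alpha<6/d$ there are $k$-component multiview pdfs $p_k$ with $\|p_*-p_k\|_1=O(k^{-\alpha})$.*

Truncating (1) after $k$ terms leaves an $L^1$ error of exactly $\sum_{i>k}w_i$. For $d\ge7$ one has $6/d>5/(d-1)$, so no NL-spectrum of $p_*$ attains the best approximation exponent. In particular, Theorem 3 cannot be deduced from a lower bound on approximation by finite mixtures.

### 2.2 Consequences for Nonparametric Estimators

**Corollary 6** *Let $d\ge2$ and $\kappa<5/(d+17)$. There is a universally consistent sequence of low-rank histogram estimators whose $L^1$ error is $O(n^{-\kappa})$ in probability for every smooth $p\in\mathcal D_d$. For $d\ge6$, every type $(\alpha,\beta)$ of $p_*$ satisfies*

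$$\frac{\alpha}{3\alpha+\beta+1}\le\frac5{d+17}.$$

Thus the dimension re-enters the rate of Vandermeulen (2023) through the spectrum. The second assertion concerns that guarantee and is not a minimax lower bound.

## 3 Proofs

The first two subsections prove Theorems 2 and 3, and the third proves the remaining results. Some further notation is needed.

Let $\mathbb T=\mathbb R/\mathbb Z$ and $Q(x,r)=x+[-r,r]^n$. A smooth function is *controlled* if each of its $C^m$ norms is bounded by a constant independent of the cubes, scales and frequencies under discussion. Constants in $\lesssim$ may depend on $d$, on fixed exponents, and on these bounds.

Fix $0<\gamma<1$, $0<\theta<5/3$, and an even integer $q$ with $q\gamma>3d+5$. For $u\ge0$, define

$$N(u)=\inf\sum_i\left(w_i^\gamma+w_iL_i^\theta\right).$$

The infimum is over expansions of $u$ of the form (1) with smooth marginals, where the weights need not sum to one. The functional $N$ is countably subadditive. Replacing $u$ by $a\,u((\cdot-x_0)/h)$ transforms an expansion by

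$$w_i\mapsto ah^dw_i,\qquad L_i\mapsto h^{-2}L_i.\tag{2}$$

**Lemma 7** *Let $\gamma=1/(1+\alpha)$ and $\theta=\alpha/\beta$. A pdf with $N(p)<\infty$ has a smooth NL-spectrum of type $(\alpha,\beta)$. Conversely, for any $\alpha,\beta>0$, a spectrum of type $(\alpha,\beta)$ satisfies $\sum w_i^{\gamma'}<\infty$ for $\gamma'>1/(1+\alpha)$ and $\sum w_iL_i^{\theta'}<\infty$ for $0<\theta'<\alpha/\beta$.*

**Proof of Lemma 7** Take an expansion of finite cost with positive weights, and set $t_i=\max\{w_i^{-\gamma},L_i^{1/\beta}\}$. Markov's inequality gives

$$\#\{i:t_i\le t\}\lesssim t,\qquad \sum_{t_i>t}w_i\lesssim t^{-(1-\gamma)/\gamma}+t^{-\beta\theta}=2t^{-\alpha}.$$

List the terms in blocks $2^{m-1}<t_i\le2^m$, starting with the first nonempty block. Pad block $m$ to length $C2^m$ with terms of weight zero. The result has type $(\alpha,\beta)$.

Conversely, for $\gamma'\le1$, the indices $2^m<i\le2^{m+1}$ contribute $O(2^{m(1-\gamma'-\alpha\gamma')})$ to the first sum by Hölder's inequality. They contribute $O(2^{m(\beta\theta'-\alpha)})$ to the second. ∎

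### 3.1 Towards a Proof of Theorem 2

The first lemma shows that high powers of smooth functions have rapidly convergent expansions.

**Lemma 8** *Let $n\le3d$ and let $V$ be controlled on $\mathbb T^n$. There is a pointwise expansion*

$$V^q=\sum_ic_i\prod_{j=1}^ng_{i,j}(x_j)^5,\qquad\sum_ic_i^\gamma\ell_i^5\lesssim1,$$

*where $c_i\ge0$, the $g_{i,j}:\mathbb T\to[0,1]$ are smooth, and $1+\|g_{i,j}'\|_\infty\le\ell_i$.*

**Proof of Lemma 8** Let $M(U)$ be the infimum of $\sum c_i^\gamma\ell_i^5$ over such expansions of $U$. Then $M$ is countably subadditive and submultiplicative, and $M(aU)=a^\gamma M(U)$.

First let $\varphi$ be real and controlled. Its real Fourier series can be written $\varphi=\sum_mb_m\prod_je_{m,j}(x_j)$. Here each $e_{m,j}$ is $\pm\frac12$ times a sine or cosine, and $b_m\ge0$ decays faster than any power of the frequency. In the identity

$$1+\prod_je_j=2^{1-n}\sum_{\substack{\epsilon\in\{\pm1\}^n\\ \epsilon_1\cdots\epsilon_n=1}}\prod_j(1+\epsilon_je_j),$$

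every factor on the right lies in $[\frac12,\frac32]$. Its fifth root is therefore smooth, with derivative bounded by a constant times the frequency. Hence $M(\varphi+b)\lesssim1$ for $b=\sum b_m$, and

$$M(e^\varphi)\le\sum_{r\ge0}\frac{M(\varphi+b)^r}{(r!)^\gamma}\lesssim1.\tag{3}$$

Now apply the Whitney partition of Lemma 16 with $\delta=|V|$. In the coordinates $y=(x-x_\nu)/(c\delta_\nu)$, the piece $V^q\omega_\nu/\Phi$ equals $\delta_\nu^q\,\omega(y)e^{\varphi_\nu(y)}$, with $\varphi_\nu$ controlled on $[-2,2]^n$. Cut $\varphi_\nu$ off outside $[-1,1]^n$, extend it with period four, and use (3). Multiplying by $\omega$ and returning to $x$ gives

$$M(V^q\omega_\nu/\Phi)\lesssim\delta_\nu^{q\gamma-5}.$$

There are $O(h^{-n})$ pieces with $h\le\delta_\nu<2h$. Since $q\gamma>n+5$, the sum over dyadic $h$ converges. ∎

A linear oscillation can be inserted without changing the bound on the weights.

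**Lemma 9** *Let $V(y,\tau)$ be controlled on $\mathbb R^d\times\mathbb T$ and vanish for $y\notin[-1,1]^d$. Let $a,h>0$, $\xi\in\mathbb R^d$ and $y=(x-x_0)/h$. Then, as a function of $x$,*

$$N\big(aV(y,\xi\cdot y)^q\big)\lesssim(ah^d)^\gamma+ah^{d-2\theta}(1+|\xi|)^\theta.$$

**Proof of Lemma 9** By (2), it suffices to find an expansion in $y$, for $a=1$, with $\sum w_i^\gamma\lesssim1$ and $\sum w_iL_i^\theta\lesssim(1+|\xi|)^\theta$. After a fixed dilation, the support in $y$ lies in $(-\frac14,\frac14)^d$.

Apply Lemma 8 to $V(y,\tau_1+\dots+\tau_d)$ on $\mathbb T^{2d}$, and substitute $\tau_j=\xi_jy_j$. Each nonzero term becomes

$$c\prod_jf_j(y_j)^5,\qquad f_j(t)=g_j(t)\tilde g_j(\xi_jt),\quad |t|\le\tfrac12.$$

The term was dominated by $V^q$, so $g_j$ vanishes for $\frac14\le|t|\le\frac12$. Thus $f_j$ extends smoothly by zero.

Let $m_j=\max f_j=f_j(t_j)$ and $s=m_j/(2\ell)$. Both factors of $f_j(t_j)$ are at least $m_j$. Hence $f_j(t)\ge m_j/4$ whenever

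$$|t-t_j|\le s\quad\text{and}\quad\operatorname{dist}(\xi_j(t-t_j),\mathbb Z)\le s.$$

This set has measure at least $s^2$. Indeed, it contains $\{|t-t_j|\le s^2\}$ if $|\xi_j|\le1/s$, and otherwise one counts full periods. Therefore

$$\|f_j^5\|_1\gtrsim m_j^7\ell^{-2},\qquad\|(f_j^5)'\|_\infty\le5m_j^4\ell(1+|\xi|).$$

With $m=\min_jm_j$, the normalized term has $w\le cm^5$ and $L\lesssim m^{-3}\ell^3(1+|\xi|)$. Since $3\theta<5$ and $c\lesssim1$,

$$w^\gamma\le c^\gamma,\qquad wL^\theta\lesssim c^\gamma\ell^5(1+|\xi|)^\theta.$$

Lemma 8 bounds both sums. ∎

The next lemma writes a square as a sum of oscillating $q$th powers. Fix an even function $\zeta:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and zero outside $[-2,2]$, such that all positive powers of $\zeta$ and $1-\zeta$ are smooth. The usual cutoff built from $e^{-1/t}$ has these properties.

The power series of $\arcsin^2$ gives $\pi^2t^2=\sum_{m\ge1}a_m\sin^{2m}(\pi t)$ for $|t|\le\frac12$, with all $a_m>0$. Put

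$$\psi(t)=\sum_{m=1}^{q-1}a_m\sin^{2m}(\pi t),\qquad\chi(t)=\psi(t)-\frac{\psi(4t)}{16},\qquad\mu(t)=\frac{t^2}{\psi(t)+t^4}.$$

The function $\mu$ extends smoothly to zero and is positive everywhere.

**Lemma 10** *The function $\chi$ is the $q$th power of a smooth function on $\mathbb T$. There are smooth $\Xi_1,\Xi_2$ on $\mathbb R\times\mathbb T$, supported in $[-2,2]\times\mathbb T$, such that*

$$t^2=\mu(t)\sum_{l\ge0}16^{-l}\sum_{i=1}^2\Xi_i(2^lt,4^lt)^q,\qquad|t|\le1.\tag{4}$$

*The terms with $l\ge l_0$ sum to $\mu(t)h^4\zeta(t/h)\big(\psi(t/h^2)+(t/h)^4\big)$, where $h=2^{-l_0}$.*

**Proof of Lemma 10** The ratio of the omitted part of the series to $\psi$ increases strictly with $\sin^2(\pi t)$. So $g(t)=\psi(t)/t^2$ is strictly decreasing on $(0,\frac12]$. Since $\psi\le\psi(\frac12)$, also $g(t)<g(\frac12)$ for $t>\frac12$. Thus $\chi(t)=t^2(g(t)-g(4t))$ is positive on $(0,\frac12]$, and hence off $\mathbb Z$. Near zero,

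$$\chi(t)=a_q\pi^{2q}(4^{2q-2}-1)t^{2q}+O(t^{2q+2}).$$

So $\chi$ is $\sin^{2q}(\pi t)$ times a smooth positive periodic function. This proves the first assertion.

Let $\Psi_l(t)=\zeta(2^lt)\big(16^{-l}\psi(4^lt)+t^4\big)$. With $s=2^lt$ and $\tau=4^lt$,

$$16^l(\Psi_l-\Psi_{l+1})=\zeta(2s)\chi(\tau)+\zeta(s)(1-\zeta(2s))\big(\psi(\tau)+s^4\big).$$

Both summands have smooth $q$th roots, the second because it is supported where $|s|\ge\frac12$. Call these roots $\Xi_1$ and $\Xi_2$. Since $\mu\Psi_0=t^2$ on $[-1,1]$ and $\Psi_l\to0$, telescoping proves the remaining assertions. ∎

For the rest of this subsection, assume $\gamma>\gamma_d$.

**Lemma 11** *Let $G=x_j-Y$, where $Y$ is controlled on $\mathbb R^d$ and does not depend on $x_j$. Let $V$ be controlled and supported in $[-1,1]^d\cap\{|G|\le1\}$. Then $N(V^qG^2)\lesssim1$.*

**Proof of Lemma 11** Substitute $t=G$ in (4) and absorb $\mu(G)^{1/q}$ into $V$. At level $l$, put $h=2^{-l}$ and apply the partition of unity

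$$1=\sum_{x_0\in h\mathbb Z^d}\varpi\Big(\frac{x-x_0}h\Big)^q,\qquad\varpi^q=\frac{\omega}{\sum_{m\in\mathbb Z^d}\omega(\cdot-m)}.\tag{5}$$

Only $O(h^{1-d})$ of its cubes meet $\operatorname{supp}V\cap\{|G|\le2h\}$. On such a cube write $x=x_0+hy$. Then $G/h$ is controlled in $y$, and Taylor's formula gives

$$G/h^2=\tau_0+\xi\cdot y+g(y),\qquad|\xi|\lesssim h^{-1},$$

with $g$ controlled. Each piece therefore has the form in Lemma 9, with $a=h^4$ and the controlled function

$$(y,\tau)\mapsto\varpi(y)\,V(x)\,\Xi_i\big(G(x)/h,\ \tau_0+g(y)+\tau\big).$$

The total cost of level $l$ is at most a constant times

$$h^{1-d}\big(h^{(d+4)\gamma}+h^{d+4-3\theta}\big)=h^{(d+4)(\gamma-\gamma_d)}+h^{5-3\theta}.$$

This is summable over $l$. ∎

Arbitrary zero sets require a counting estimate.

**Lemma 12** *Let $u\ge0$ be controlled on $\mathbb R^d$, let $K$ be a fixed cube, and let $S,\varepsilon>0$. For $0<h\le1$,*

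$$\int_K\frac{|\nabla u|}{u+h^S}\lesssim h^{-\varepsilon}\log(2/h).$$

**Proof of Lemma 12** By Fubini's theorem it suffices to treat one variable. Split the interval into pieces of length $ch^\varepsilon$, with $c$ small. On each piece, a Taylor polynomial $T$ of degree $\lceil S/\varepsilon\rceil$ satisfies $|u-T|+|u'-T'|\le h^S/2$. Thus

$$\frac{|u'|}{u+h^S}\lesssim1+\frac{|T'|}{T+h^S}.$$

The polynomial has a bounded number of intervals of monotonicity. On each, the last quotient integrates to $O(\log(2/h))$. ∎

**Lemma 13** *Let $u\ge0$ and $V$ be controlled on $\mathbb R^d$, with $V$ supported in $[-1,1]^d$. Then $N(V^qu)\lesssim1$.*

**Proof of Lemma 13** The proof is by induction on the number of coordinates on which $u$ depends.

**Base Case:** If $u$ is constant, apply Lemma 9 with $\xi=0$.

**Induction Step:** Fix an integer $S>4$ with $S\gamma>d$.

*Choice of scale.* Let

$$\rho(x)=\max\{u(x)^{1/4},(\Delta u(x))_+^{1/2}\}.$$

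Let $r(x)$ be the largest $r\le u(x)^{1/S}$ such that $|u-u(x)|\le u(x)/2$ on $Q(x,r)$. Put $\delta=\max\{\rho,r\}$. Where $\delta(x)>0$, define

$$a(x)=\begin{cases}u(x),&r(x)\ge\rho(x),\\ \rho(x)^4,&r(x)<\rho(x),\end{cases}\qquad v_x(y)=\frac{u(x+\delta(x)y)}{a(x)}.$$

Then $a\le\delta^4$, and either $v_x(0)=1$ or $\Delta v_x(0)=1$.

The function $v_x$ is controlled on $[-1,1]^d$. If $r\ge\rho$, it takes values in $[\frac12,\frac32]$ and its derivatives of order at least $S$ are $O(1)$, so interpolation bounds the others. If $r<\rho$, its derivatives of order at least four are $O(1)$. Its cubic Taylor polynomial is then bounded below on the cube, because $v_x\ge0$, and has mean $v_x(0)+\Delta v_x(0)/6\le2$. The polynomial therefore has bounded $L^1$ norm, and hence bounded coefficients.

It follows that $\delta$ satisfies the hypothesis of Lemma 16 for a small $c_0$. In the first case, $|v_x-1|\le\frac1{10}$ on $[-2c_0,2c_0]^d$, which gives $r(x')\ge c_0r(x)$ on $Q(x,c_0r(x))$. In the second case, $\max\{v_x,\Delta v_x\}\ge\frac12$ on $[-c_0,c_0]^d$, which gives $\rho(x')\ge\rho(x)/2$ on $Q(x,c_0\rho(x))$.

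Apply Lemma 16 and retain the pieces meeting $\operatorname{supp}V$. Since $u=0$ where $\delta=0$,

$$V^qu=\sum_\nu a_\nu\,(V_\nu^qv_\nu)\Big(\frac{x-x_\nu}{\delta_\nu}\Big).$$

Here $a_\nu=a(x_\nu)$, $v_\nu=v_{x_\nu}$, and $V_\nu$ is controlled and supported in $[-c,c]^d$.

*Cost of one piece.* Fix a small $\varepsilon_0>0$, and then take $c$ sufficiently small. If $v_\nu(0)\ge\varepsilon_0$, then $V_\nu v_\nu^{1/q}$ is controlled and Lemma 9 gives $N(V_\nu^qv_\nu)\lesssim1$.

Otherwise $\Delta v_\nu(0)=1$. For some $j$ and a fixed $c_1\le\frac12$, one then has $\partial_j^2v_\nu\ge1/(2d)$ on $[-c_1,c_1]^d$. Non-negativity gives $|\partial_jv_\nu(0)|\lesssim\sqrt{\varepsilon_0}$. Write $y'$ for the coordinates other than $y_j$. For each $y'\in[-2c,2c]^{d-1}$, the function $\partial_jv_\nu(\cdot,y')$ thus has a unique zero $Y(y')$ in $(-c_1,c_1)$. The implicit function theorem and Taylor's formula give

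$$v_\nu(y)=v_\nu(Y(y'),y')+b(y)\,(y_j-Y(y'))^2,$$

with $Y$ and $b\ge1/(4d)$ controlled. Extend $Y$ and the first summand from $[-c,c]^{d-1}$ using cutoffs in the variables on which they depend. The first summand is non-negative and depends on fewer coordinates than $u$, so the induction hypothesis applies to it. Lemma 11 applies to the second, with $V_\nu b^{1/q}$ in place of $V$. Again $N(V_\nu^qv_\nu)\lesssim1$.

By (2),

$$N(V^qu)\lesssim\sum_\nu\Big((a_\nu\delta_\nu^d)^\gamma+a_\nu\delta_\nu^{d-2\theta}\Big).\tag{6}$$

*Counting the pieces.* There are $O(1)$ pieces with $\delta_\nu\ge1$. For dyadic $h<1$, there are $O(h^{-d})$ pieces with $h\le\delta_\nu<2h$. Those among them with $a_\nu\le\delta_\nu^S$ contribute $O(h^{S\gamma-d}+h^{S-2\theta})$ to (6), which is summable.

Consider a piece with $a_\nu>\delta_\nu^S$. If $v_\nu(0)=1$, then $r(x_\nu)\le\delta_\nu<u(x_\nu)^{1/S}$. By maximality of $r$, the function $|v_\nu-1|$ reaches $\frac12$ on $[-1,1]^d$. Otherwise $\Delta v_\nu(0)=1$. In both cases $|\nabla v_\nu|\gtrsim1$ on a set of measure $\gtrsim1$, because $v_\nu$ is controlled. Hence

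$$\int_{Q(x_\nu,\delta_\nu)}\frac{|\nabla u|}{u+h^S}\gtrsim h^{d-1}.$$

At a fixed scale these cubes have bounded overlap. By Lemma 12 there are $O(h^{1-d-2\varepsilon})$ such pieces. Since $a_\nu\lesssim h^4$, they contribute

$$O\big(h^{(d+4)(\gamma-\gamma_d)-2\varepsilon}+h^{5-2\theta-2\varepsilon}\big).$$

This is summable for small $\varepsilon$. ∎

**Proof of Theorem 2** The hypothesis says that $\gamma=1/(1+\alpha)>\gamma_d$ and $\theta=\alpha/\beta<5/3$. Translate the support of $p$ into $[-\frac12,\frac12]^d$, and apply Lemma 13 with $V=1$ on that cube. Then $N(p)<\infty$, and Lemma 7 gives the spectrum. ∎

### 3.2 Towards a Proof of Theorem 3

This subsection uses the coordinates $z$. Let $B=[-\frac1{10d},\frac1{10d}]^d$, which contains the support of $p_*$. The function $F$ is affine in each coordinate separately, and $\partial_jF\ge\frac12$ on $B$ for all $j$. Put $\sigma=(d-2)/4$.

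**Lemma 14** *For $f_1,\dots,f_5\in L^1\cap L^2(\mathbb R)$ and $\lambda\ne0$,*

$$\Big|\int e^{i\lambda P(y)}\prod_jf_j(y_j)\,dy\Big|\lesssim|\lambda|^{-5/4}\prod_j\|f_j\|_2.$$

**Proof of Lemma 14** By dilation and conjugation, take $\lambda=1/\sqrt3$. Then $\lambda P(y)=\frac12\langle y,Ty\rangle$, where $T$ is the symmetric circulant matrix with first row $(0,1,-1,-1,1)/\sqrt3$. Its eigenvalues are $0$ and $\pm\sqrt{5/3}$, each nonzero one occurring twice.

Let $G_j(s,t)=\int e^{iyt}f_j(y+s/2)\overline{f_j(y-s/2)}\,dy$. Plancherel's theorem gives $\|G_j\|_2=\sqrt{2\pi}\|f_j\|_2^2$. The squared modulus of the integral in the lemma equals

$$\int_{\mathbb R^5}\prod_jG_j\big(u_j,(Tu)_j\big)\,du.\tag{7}$$

Put $\Sigma=2(I+T^2)^{-1}$. The circulant matrices $\Sigma$, $\Sigma T$ and $T\Sigma T$ have traces $5$, $0$ and $5$, so their diagonal entries are $1$, $0$ and $1$. Substitute $u=\Sigma^{1/2}v$, and define $\Pi_jv=(u_j,(Tu)_j)$. Then

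$$\Pi_j\Pi_j^\top=I_2,\qquad\sum_j\Pi_j^\top\Pi_j=\Sigma^{1/2}(I+T^2)\Sigma^{1/2}=2I_5.$$

Lemma 17, applied to the functions $|G_j|^2$ with exponents $\frac12$, bounds (7) by $C\prod_j\|G_j\|_2$. ∎

The next lemma shows that a product set avoiding the zeros of $F$ must be thin near them.

**Lemma 15** *Let $A=A_1\times\dots\times A_d\subset B$ be measurable, with $|F|\ge\eta_0>0$ almost everywhere on $A$. If $0\le\tau\le\sigma$ and $\tau<2$, then*

$$\int_A|F|^{-3}\lesssim\eta_0^{\tau-2}\,|A|^{1-(1+2\tau)/d}.$$

**Proof of Lemma 15** Let $A^\eta=A\cap\{|F|\le\eta\}$. Every axis-parallel line meets $A^\eta$ in length at most $4\eta$. Thus $|A^\eta|\le4\eta\prod_{i\ne j}|A_i|$ for each $j$, and the geometric mean over $j$ gives

$$|A^\eta|\le4\eta|A|^{1-1/d}.\tag{8}$$

For a second bound, let $\phi$ be the density of the image of $\mathbb 1_A\,dz$ under $F$. The integral $\hat\phi(\lambda)=\int_Ae^{-i\lambda F}$ factors over the blocks of variables in $F$. Linear terms within a block only multiply the indicators by functions of modulus one. By Plancherel's theorem, a block $z_jz_{j+1}$ contributes at most $(2\pi/|\lambda|)^{1/2}|A_j|^{1/2}|A_{j+1}|^{1/2}$. Lemma 14 handles the block $P$. Therefore

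$$|\hat\phi(\lambda)|\lesssim|\lambda|^{-\sigma}\,|\hat{\mathbb 1}_{A_1}(\lambda)|\,|\hat{\mathbb 1}_{A_2}(\lambda)|\prod_{j\ge3}|A_j|^{1/2}.$$

The Cauchy–Schwarz inequality and Plancherel's theorem give $\int|\lambda|^\sigma|\hat\phi|\lesssim|A|^{1/2}$.

So $\phi$ has a version with $m=\lceil\sigma\rceil-1$ continuous derivatives. This version vanishes near zero, and hence so does its Taylor polynomial there. Fourier inversion yields

$$\phi(t)=\frac1{2\pi}\int\Big(e^{i\lambda t}-\sum_{r\le m}\frac{(i\lambda t)^r}{r!}\Big)\hat\phi(\lambda)\,d\lambda\lesssim|t|^\sigma|A|^{1/2},$$

because the bracket is $O(|\lambda t|^\sigma)$. Consequently

$$|A^\eta|\lesssim\eta^{1+\sigma}|A|^{1/2}.\tag{9}$$

The geometric mean of (8) and (9), with weight $\tau/\sigma$ on (9), is

$$|A^\eta|\lesssim\eta^{1+\tau}|A|^{1-(1+2\tau)/d}.$$

Multiplying by $\eta^{-3}$ and summing over $\eta=2\eta_0,4\eta_0,\dots$ proves the lemma. ∎

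**Proof of Theorem 3** Since $F(0)=0$, $\partial_1F=1$ and $\omega(0)>0$,

$$\int p_*|F|^{-3}=C_d\int\omega(10dz)|F|^{-1}=\infty.\tag{10}$$

The contribution of a single term $R=w\prod_jf_j$ with $w>0$ will be bounded in two ways. Note that $R\le p_*\lesssim F^2$ almost everywhere.

For $l\in\mathbb Z^d$, let

$$A_l=B\cap\prod_j\{2^{l_j}\le f_j<2^{l_j+1}\},\qquad D_l=2^{l_1+\dots+l_d}.$$

Only sets of positive measure need be considered. On $A_l$ one has $wD_l\le R\le2^dwD_l$. Since the $f_j$ are pdfs and the sides of $B$ have length less than one,

$$D_l|A_l|\le\prod_j\min\{1,2^{l_j}\}.\tag{11}$$

**Weights.** Almost everywhere on $A_l$, one has $|F|\gtrsim\sqrt{wD_l}$. In particular $wD_l\lesssim1$. The choice $\tau=2\gamma_d$ is allowed in Lemma 15, because $2\gamma_d\le\sigma$ is equivalent to $d\ge6$. Since $1-(1+4\gamma_d)/d=\gamma_d$, it gives, for $0<\varepsilon<\gamma_d$,

$$\int_{A_l}R|F|^{-3}\lesssim(wD_l|A_l|)^{\gamma_d}\lesssim(wD_l)^{-\varepsilon}(wD_l|A_l|)^{\gamma_d}.$$

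By (11),

$$\int R|F|^{-3}\lesssim w^{\gamma_d-\varepsilon}\Big(\sum_{m\in\mathbb Z}2^{-\varepsilon m}\min\{1,2^m\}^{\gamma_d}\Big)^d\lesssim w^{\gamma_d-\varepsilon}.$$

Summing over the terms and comparing with (10) proves the first assertion.

**Lipschitz constants.** Suppose the $f_j$ are $L$-Lipschitz. Then $R\lesssim F^2$ everywhere, by continuity. Each $f_j$ is supported in an interval of length less than one, so $1\le\|f_j\|_\infty\le L$.

From a point $z\in A_l$, a move of length at most $2|F(z)|$ in coordinate $j$ reaches a zero of $F$. There $R$ vanishes. The other factors are unchanged and positive, so $f_j$ vanishes there. Thus $2^{l_j}\le2L|F(z)|$ for every $j$, and

$$|F|\ge D_l^{1/d}/(2L)\quad\text{on }A_l.$$

Lemma 15 with $\tau=\frac13$ gives

$$\int_{A_l}R|F|^{-3}\lesssim wL^{5/3}(D_l|A_l|)^{1-5/(3d)}.$$

Only indices with all $2^{l_j}\le L$ occur. Hence (11) yields

$$\int R|F|^{-3}\lesssim wL^{5/3}\log^d(2L).$$

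Comparison with (10) proves the second assertion. The statement about types follows from Lemma 7. ∎

### 3.3 Proofs of the Remaining Results

Lemmas 8–10 hold for every $0<\gamma<1$. They are used here with $\gamma$ small.

**Proof of Proposition 4** Rotate so that the quadratic part of $F$ is diagonal. The pdf becomes $\Omega G^2$, where $G=\sum_j\phi_j(z_j)$ for univariate polynomials $\phi_j$. All positive powers of $\Omega$ are smooth, and its support lies in $(-\frac14,\frac14)^d$.

Let $\gamma=1/(1+\alpha)$ and $\theta=\alpha/\beta<1$. Telescoping gives

$$\pi^2G^2=\big(\pi^2G^2-\psi(G)\big)+\sum_{l\ge0}16^{-l}\chi(4^lG).$$

The function $\pi^2t^2-\psi(t)$ is positive for $t\ne0$ and vanishes to order exactly $2q$ at zero. It thus has a smooth $q$th root, and Lemma 9 handles the first summand.

For the others, apply Lemma 8 to the fixed function $\Omega(z)\chi(\tau_1+\dots+\tau_d)$, and substitute $\tau_j=4^l\phi_j(z_j)$. A resulting term is $16^{-l}c\prod_jf_j^5$, where the $f_j$ are $\Lambda$-Lipschitz with $\Lambda\asymp4^l\ell$. With $m_j$ and $m$ as in Lemma 9, one has $\|f_j^5\|_1\gtrsim m_j^6/\Lambda$. So $w\le16^{-l}cm^5$ and $L\lesssim\Lambda^2/m^2$, and

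$$w^\gamma+wL^\theta\lesssim\big(16^{-l\gamma}+16^{-l(1-\theta)}\big)c^\gamma\ell^5.$$

This is summable over all terms and all $l$, so Lemma 7 applies. ∎

**Proof of Proposition 5** Choose $\varepsilon>0$ with $6/(d+\varepsilon)>\alpha$, and then $\gamma$ with $\varepsilon/\gamma>d+\varepsilon+6$. Define $N_0$ like $N$, but using only $\sum w_i^\gamma$. For $h=2^{-l}$ with $l\ge1$, and a constant $K\ge1$, put

$$D(t)=1-\frac{h^4\zeta(t/h)}{t^2+Kh^4},\qquad E(t)=\big(t^2+h^4\zeta(t/h)\big)D(t).$$

Direct calculation gives $0\le E(t)-t^2\le Kh^8/(t^2+Kh^4)$. Since $\partial_1F=1$, the function $\tilde p=C_d\,\omega(10dz)E(F)$ satisfies $\|\tilde p-p_*\|_1\lesssim h^6$. The main step is to show that

$$N_0(\tilde p)\lesssim lh^{-d}.\tag{12}$$

In (4), add $h^4\zeta(t/h)$ to the sum of the levels from $l$ onward. That sum becomes

$$h^4\zeta(t/h)\Big(1+\mu(t)\big(\psi(t/h^2)+(t/h)^4\big)\Big),$$

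in which the last factor is at least one. Hence, in the rescaled coordinates $y$ of any cube of radius $r\le h$, the function $\omega(10dz)(F^2+h^4\zeta(F/h))$ is a sum of $2l+1$ terms $V(y,sF)^q$. Each $V$ is controlled and periodic in its last argument, and $|s|\le h^{-2}$.

Localize such a term to the cube using (5), and optionally multiply it by $2\pm\cos(2\pi s'F)$ with $|s'|\lesssim r^{-2}$. The result has $N_0\lesssim1$. Indeed, both phases are affine in $y$ up to controlled functions. Lemma 8 on $\mathbb T^{3d}$ therefore applies, followed by the substitution of Lemma 9 for each phase.

Now partition $\tilde p$ by (5) at scale $h$. On cubes missing $\{|F|\le2h\}$ one has $D(F)=1$, so these cost $O(lh^{-d})$ in total. The other $O(h^{1-d})$ cubes lie in $\{|F|\le Ch\}$ for a constant $C>2$.

On $[-Ch,Ch]$, expand $D(t)=1+\sum_{n\ge0}b_n\cos(\pi nt/(Ch))$. The $m$th derivative of $1-D$ has $L^1$ norm at most $C_mK^{-1/2}h^{2-2m}$. Integration by parts gives

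$$|b_n|\le C_m'K^{-1/2}h(1+hn)^{-m}\quad\text{for every }m.$$

Fix $K$ so large that $\sum|b_n|\le\frac12$ for all $h$. Then

$$D(t)=\Big(1-2\sum_n|b_n|\Big)+\sum_n|b_n|\Big(2\pm\cos\frac{\pi nt}{Ch}\Big)$$

is a non-negative expansion. For its $n$th term, use (5) again to split each cube into $O((1+hn)^d)$ pieces of radius $h/(1+hn)$. The total cost is at most a constant times

$$lh^{1-d}\Big(1+\sum_n|b_n|^\gamma(1+hn)^d\Big)\lesssim lh^{-d}.$$

This proves (12).

Given $k$, take $h\asymp k^{-1/(d+\varepsilon)}$ and keep the $k$ heaviest terms. The discarded weight is at most

$$k^{1-1/\gamma}\Big(\sum_iw_i^\gamma\Big)^{1/\gamma}\lesssim k\,(lh^\varepsilon)^{1/\gamma}\lesssim h^6.$$

Normalizing the retained terms gives a pdf $p_k$ with $\|p_*-p_k\|_1\lesssim k^{-6/(d+\varepsilon)}$. ∎

**Proof of Corollary 6** The exponent in Proposition 18 equals $(3+\beta/\alpha+1/\alpha)^{-1}$. Theorem 2 permits any $\beta/\alpha>3/5$ and $1/\alpha>(d-1)/5$, so the exponent can be brought arbitrarily close to $5/(d+17)$. For $p_*$, Theorem 3 forces $\beta/\alpha\ge3/5$ and $1/\alpha\ge(d-1)/5$. ∎

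## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $\mathcal D_d$ | pdfs on $\mathbb R^d$ supported in $[0,1]^d$ |
| $\gamma_d$, $\sigma$ | $(d-1)/(d+4)$ and $(d-2)/4$ |
| $F$, $p_*$ | the quadratic and the extremal pdf of Section 2.1 |
| $\omega$, $\zeta$ | the product bump function and the univariate cutoff |
| $\mathbb T$, $Q(x,r)$ | $\mathbb R/\mathbb Z$ and $x+[-r,r]^n$ |
| $N(u)$ | infimum of $\sum_i(w_i^\gamma+w_iL_i^\theta)$ over expansions of $u$ |
| $q$ | an even integer with $q\gamma>3d+5$ |

## Appendix B. External Results

**Lemma 16 (Whitney partition; see Hörmander, 1983, Section 1.4)** *Let $\delta\ge0$ be a bounded function on $\mathbb R^n$ or $\mathbb T^n$. Suppose that, for some $c_0>0$, one has $\delta(x')\ge c_0\delta(x)$ whenever $x'\in Q(x,c_0\delta(x))$. For every sufficiently small $c>0$ there are countably many points $x_\nu$, with $\delta_\nu=\delta(x_\nu)>0$, such that:*

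1. *the cubes $Q(x_\nu,c\delta_\nu/2)$ cover $\{\delta>0\}$;*
2. *the cubes $Q(x_\nu,2c\delta_\nu)$ have bounded overlap, and $\delta\asymp\delta_\nu$ on each.*

*Consequently, if $\omega_\nu=\omega((\cdot-x_\nu)/(c\delta_\nu))$ and $\Phi=\sum_\nu\omega_\nu$, then the functions $\omega_\nu/\Phi$ form a partition of unity on $\{\delta>0\}$, and $y\mapsto\log\Phi(x_\nu+c\delta_\nu y)$ is controlled on $[-2,2]^n$. All constants depend only on $n$, $c_0$ and $c$.*

One may take any maximal family of points for which the cubes $Q(x_\nu,cc_0\delta_\nu/4)$ are disjoint.

**Lemma 17 (Geometric Brascamp–Lieb inequality; Ball, 1989; Barthe, 1998)** *Let $\Pi_j:\mathbb R^n\to\mathbb R^{n_j}$ be linear and $c_j>0$, with $\Pi_j\Pi_j^\top=I$ and $\sum_jc_j\Pi_j^\top\Pi_j=I$. For integrable $g_j\ge0$,*

$$\int\prod_jg_j(\Pi_jv)^{c_j}\,dv\le\prod_j\Big(\int g_j\Big)^{c_j}.$$

**Proposition 18 (Vandermeulen, 2023)** *For all $\alpha,\beta>0$ there is a sequence of low-rank histogram estimators, universally consistent on $\mathcal D_d$, whose $L^1$ error from $n$ independent samples is $\tilde O(n^{-\alpha/(3\alpha+\beta+1)})$ in probability for each fixed $p\in\mathcal D_d$ with an NL-spectrum of type $(\alpha,\beta)$.*
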